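# How Many Moments Does Stochastic Extragradient Need? Sharp Thresholds for Bilinear Games with and without Restarted Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how heavy the tails of the coupling matrix in a stochastic bilinear game can be before same-sample Stochastic ExtraGradient (SEG) stops converging. The existing analysis for unbounded matrices assumes four moments. For the last iterate to have a convergent constant step size under interpolation, we show that the sharp number of moments is $3/2$ in dimension one and $2$ in every higher dimension. In particular, for each $p<2$ there is a $2\times2$ game with a finite $p$-th moment on which SEG diverges exponentially, almost surely, at every step size. For isotropic games in dimension $d$ the threshold is $2-\Theta(d^{-1/2})$. Restarted iteration averaging removes these obstructions. With only a first moment and no clipping, it forgets the initialization exponentially and attains the $1/\sqrt K$ rate after $K$ samples.

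## 1 INTRODUCTION

Bilinear games are the simplest minimax problems on which gradient descent-ascent fails, and they are the standard test for the *extragradient method* (Korpelevich, 1976). Their stochastic version is

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\; x^\top\mathbb E[B_\xi]\,y+x^\top\mathbb E[g^x_\xi]+\mathbb E[g^y_\xi]^\top y. \tag{1}$$

We center coordinates at the Nash equilibrium, so the intercepts have mean zero. Write

$$z=\begin{bmatrix}x\\y\end{bmatrix},\qquad A_\xi=\begin{bmatrix}0&B_\xi\\-B_\xi^\top&0\end{bmatrix},\qquad g_\xi=\begin{bmatrix}g_\xi^x\\-g_\xi^y\end{bmatrix}.$$

Same-sample SEG (Gidel et al., 2019; Mishchenko et al., 2020) draws i.i.d. samples $(A_t,g_t)$ and uses each of them twice:

$$z_{t-1/2}=z_{t-1}-\eta(A_tz_{t-1}+g_t),\qquad z_t=z_{t-1}-\eta(A_tz_{t-1/2}+g_t). \tag{2}$$

Li et al. (2022) analyzed (2) with an unbounded coupling matrix $B_\xi$. They proved that the last iterate converges linearly in the *interpolation setting* $g_\xi=0$, and that averaging with scheduled restarts accelerates it. They assume that $B_\xi$ has four moments. Mean-square bounds require this, because one step is quadratic in $B_\xi$.

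The game itself is defined as soon as $B_\xi$ has one moment, and a run can converge even when its mean square is infinite. We therefore ask:

> *How many moments of the coupling matrix does SEG need in order to converge?*

Shrinking the step size does not obviously help. To first order in $\eta$, a step is a rotation. Contraction is a second-order effect, and it competes with the rare samples of norm above $1/\eta$, which expand.

**Main contributions.**

(i) We find the sharp moment condition for the last iterate to have a convergent constant step size. The exponent is $3/2$ for $d=1$ [Theorem 3.1] and $2$ for all $d\ge2$ [Theorems 3.2 and 3.3]. Our main result is the $2\times2$ lower bound. It shows that arbitrarily small, bounded, mean-zero off-diagonal noise can make a stable game diverge at every step size.

(ii) For isotropic games the exponent is $2-\Theta(d^{-1/2})$ [Theorem 3.4]. This lower bound also holds for diminishing, double and history-dependent step sizes.

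(iii) Restarted averaging needs only one moment [Theorem 3.5]. It converges linearly on all of our counterexamples, so here restarting decides whether SEG converges at all. The theorem also drops the independence between $B_\xi$ and $g_\xi$ assumed by Li et al. (2022).

### 1.1 Related Work

**Same-sample extragradient.** Vaswani et al. (2019) run a line search on the current sample, and Gorbunov et al. (2022a) allow steps scaled by its Lipschitz constant. Such rules can prevent expanding steps. Our lower bounds concern step sizes chosen before the sample is seen. Yoon and Loizou (2026) prove convergence for uniformly Lipschitz samples, and show with non-Lipschitz sample operators that this hypothesis cannot simply be dropped. In our examples every sample operator is linear and monotone.

**Heavy-tailed noise.** Clipping gives high-probability guarantees for variational inequalities with heavy-tailed noise (Gorbunov et al., 2022b; Sadiev et al., 2023). Alacaoglu and Kim (2026) let the variance grow with the iterate but keep it finite. For minimization, Wang et al. (2021) analyze unclipped SGD with infinite variance, using a contraction of the mean dynamics that (1) lacks. Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) study SGD as a random linear recursion, as we do for SEG.

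**Power-law step sizes.** Wu et al. (2026) accelerate deterministic extragradient with power-law schedules, and identify $2/3$ as the limiting rate exponent when the two step sizes agree. In a scalar game, a heavy-tailed coefficient acts like a heavy-tailed step size. Our scalar threshold $3/2$ is the counterpart of their exponent, and we claim no novelty for the integral behind it. The matrix thresholds need different arguments.

**Products of random matrices.** The mechanism in Theorem 3.3 goes back to Derrida and Hilhorst (1983). They considered matrices $\left[\begin{smallmatrix}1&\varepsilon\\ \varepsilon Z&Z\end{smallmatrix}\right]$ with $Z>0$, $\mathbb E\log Z<0$ and $\mathbb EZ>1$, and predicted a Lyapunov exponent much larger than $\varepsilon^2$. Genovese et al. (2017) proved this for a fixed, smooth, compactly supported law of $Z$. Our entries are unbounded and can cancel, and we need a bound that is uniform in the step size. We give a separate proof.

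**Organization.** §2 gives the setup, §3 states the results and §4 concludes. Appendix A compares them with existing work, and Appendices B and C contain the proofs.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $a\wedge b=\min(a,b)$. We write $b\sim\mathrm{Par}(\alpha)$ if $\mathbb P(b>r)=r^{-\alpha}$ for $r\ge1$. Then $\mathbb Eb^p<\infty$ exactly when $p<\alpha$. Throughout, $\psi(v)=1-v+v^2$.

## 2 SETUP FOR MAIN RESULTS

The following two assumptions hold in all results.

**Assumption 2.1 (Coupling matrix).** $\mathbb E\|B_\xi\|<\infty$, and $B=\mathbb EB_\xi$ is nonsingular. Its largest and smallest singular values are $L$ and $\mu$.

**Assumption 2.2 (Intercept).** $\mathbb Eg_\xi=0$ and $\mathbb E\|g_\xi\|^2\le\sigma_g^2$. The intercept may depend on $B_\xi$.

Eliminating the half step from (2) gives

$$z_t=T_tz_{t-1}-\eta(I-\eta A_t)g_t,\qquad T_t=I-\eta A_t+\eta^2A_t^2. \tag{3}$$

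Since $A_t$ is skew-symmetric,

$$\|T_tz\|^2=\|z\|^2-\eta^2\|A_tz\|^2+\eta^4\|A_t^2z\|^2. \tag{4}$$

The squared singular values of $T_t$ are thus $\psi(\eta^2s^2)$, where $s$ ranges over the singular values of $B_t$. Hence

$$\tfrac{\sqrt3}{2}\|z\|\le\|T_tz\|\le\max(1,\eta^2\|B_t\|^2)\,\|z\|. \tag{5}$$

By Furstenberg and Kesten (1960), the *Lyapunov exponent*

$$\Lambda(\eta)=\lim_{K\to\infty}\frac1K\,\mathbb E\log\|T_K\cdots T_1\|$$

exists, and it is also the almost sure limit without the expectation.

We call $\eta$ *stable* if $\Lambda(\eta)<0$. At a stable step size the last iterate converges linearly, almost surely, under interpolation. With additive noise it converges in law to a stationary distribution (Bougerol and Picard, 1992).

The *critical exponent* $p_\star(d)$ is the infimum of those $p\ge1$ for which every game in dimension $d$ with $\mathbb E\|B_\xi\|^p<\infty$ has a stable step size.

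## 3 SEG WITH A HEAVY-TAILED COUPLING MATRIX

We begin with scalar games, where $\Lambda$ is explicit.

**Theorem 3.1 (Scalar Games).** *Let $d=1$.*

*(i) If $0<p<2$ and $\mathbb E|B_\xi|^p<\infty$, then*

$$\int_0^\infty\Lambda(\eta)\,\frac{d\eta}{\eta^{1+p}}=\frac{\pi\cos(\pi p/3)}{p\sin(\pi p/2)}\,\mathbb E|B_\xi|^p. \tag{6}$$

*In particular, a stable step size exists whenever $\mathbb E|B_\xi|^{3/2}<\infty$.*

*(ii) Let $B_\xi\sim\mathrm{Par}(\alpha)$. If $1<\alpha\le3/2$, then $\Lambda(\eta)>0$ for all $\eta>0$. If $3/2<\alpha<2$, all sufficiently small step sizes are stable.*

In any dimension, two moments suffice.

**Theorem 3.2 (Two Moments).** *If $\mathbb E\|B_\xi\|^2<\infty$, then*

$$\limsup_{\eta\to0}\frac{\Lambda(\eta)}{\eta^2}\le-\frac12\lambda_{\min}\big(\mathbb E[A_\xi^\top A_\xi]\big)\le-\frac{\mu^2}{2}.$$

The proofs are in §B.1 and §B.2. One might expect $p_\star(d)$ to rise gradually from $3/2$ toward $2$. In fact it reaches $2$ at $d=2$. Consider the law

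$$B_\xi=\begin{cases}\begin{bmatrix}0&0\\0&b\end{bmatrix},\ b\sim\mathrm{Par}(\alpha),&\text{with probability }\frac12\quad\text{(a spike)},\\[3mm] \dfrac\sigma2\begin{bmatrix}1&\epsilon\\ \epsilon&1\end{bmatrix},\ \epsilon\text{ a uniform sign},&\text{with probability }\frac12\quad\text{(a mixer)}.\end{cases} \tag{7}$$

Every sample is positive semidefinite of rank one, and the mean is positive definite.

**Theorem 3.3 (Divergence at Every Step Size).** *For every $\alpha\in(1,2)$ there are $\sigma_0,c>0$ with the following property. Let $B_\xi$ have the law (7) with $0<\sigma\le\sigma_0$, and let $g_\xi=0$. Then for every $\eta>0$ and every $z_0\ne0$, almost surely,*

$$\lim_{K\to\infty}\frac1K\log\|z_K\|=\Lambda(\eta)\ \ge\ c\,\sigma^\alpha\,(\eta\wedge1)^{2-(2-\alpha)^2/2}. \tag{8}$$

The proof is in §B.3. Padding (7) with an identity block keeps $\Lambda$ positive. Theorems 3.1–3.3 therefore give

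$$p_\star(1)=\tfrac32,\qquad p_\star(d)=2\quad\text{for all }d\ge2,$$

and both infima are attained.

For $\alpha>3/2$, the divergence at small step sizes is caused by the off-diagonal entries of (7). Deleting them leaves two scalar games with the same means. By Theorem 3.1(ii) and (5), both are stable at all small step sizes.

A heuristic explains the exponent in (8). The second coordinate is damped at a rate of order $\eta^\alpha$ and is fed by the mixers. Its typical size is then $\delta\asymp\sigma\eta^{1-\alpha/2}$ times that of the first. A large spike multiplies it by about $(\eta b)^2$, and the mixers return a fraction $\delta$ of the result. So the first coordinate changes by a constant factor when $\eta b\ge1/\delta$. This has probability of order $(\eta\delta)^\alpha$, far above the damping $\eta^2\sigma^2$ of that coordinate. The returned amount may cancel the first coordinate as well as enlarge it. The main point of the proof is that the net effect on the logarithm is positive.

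The gradual rise does occur for games without preferred directions. Call a game *isotropic* if $B_\xi$ is symmetric and $QB_\xi Q^\top$ has the same law as $B_\xi$ for every orthogonal $Q$.

**Theorem 3.4 (Isotropic Games).** *Let $d\ge2$.*

*(i) An isotropic game has a stable step size if $\mathbb E\|B_\xi\|^p<\infty$ for $p=2-1/(6\sqrt d)$.*

*(ii) Let $1<\alpha\le2-200/\sqrt d$ and $B_\xi=b\,vv^\top$, where $b\sim\mathrm{Par}(\alpha)$ and $v$ is independent of $b$ and uniform on the unit sphere. Consider any recursion*

$$z_t=(I-a_tA_t+h_tA_t^2)z_{t-1},\qquad z_0\ne0, \tag{9}$$

*whose real coefficients $a_t,h_t$ are chosen before $A_t$ is drawn. Then, for every $\varepsilon>0$,*

$$\mathbb P\Big(\inf_t\|z_t\|<\varepsilon\|z_0\|\Big)\le\varepsilon^2.$$

The proof is in §B.4. The coefficients in (9) may depend on the whole past and on the law of $B_\xi$. The recursion includes same-sample versions of double step-size extragradient (Hsieh et al., 2020) and of Hamiltonian gradient descent (Loizou et al., 2020).

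Averaging alone does not repair the divergence in Theorems 3.1 and 3.3. The running average $\bar z_K$ of $z_1,\dots,z_K$ satisfies $z_K=K\bar z_K-(K-1)\bar z_{K-1}$, so it grows exponentially along a subsequence. Restarting from the average does repair it.

---

**Algorithm 1** Restarted iteration averaging (Li et al., 2022)

**Input:** initialization $\hat z_0$, step sizes $\eta_j$, epoch lengths $N_j$.

**For** $j=1,2,\dots$:

1. From $z_0=\hat z_{j-1}$, take $N_j$ steps of (2) with step size $\eta_j$ and fresh samples.
2. Set $\hat z_j=(z_1+\dots+z_{N_j})/N_j$.

---

Define the noise modulus

$$\omega(\eta)=\mathbb E\big[\|B_\xi-B\|\wedge2\eta\|B_\xi-B\|^2\big].$$

It is nondecreasing, and $\omega(\eta)\to0$ as $\eta\to0$ by dominated convergence. Put $C_0=768$, a constant we have not optimized. Call $\eta$ *admissible* if

$$\eta\le\frac1{2L}\qquad\text{and}\qquad\omega(\eta)\le\frac{\mu}{20C_0}.$$

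Under Assumption 2.1 alone, every sufficiently small step size is admissible.

**Theorem 3.5 (Restarting Needs One Moment).** *Let $\eta$ be admissible and $N=\lceil C_0/(\eta\mu)\rceil$.*

*(i) If $\sigma_g=0$, Algorithm 1 with $(\eta_j,N_j)=(\eta,N)$ satisfies*

$$\mathbb E\|\hat z_j\|^{1/4}\le2^{-j}\|\hat z_0\|^{1/4}.$$

*In particular, it converges linearly almost surely.*

*(ii) In general, let $K\ge4N$. Run $\lfloor K/(2N)\rfloor$ epochs with parameters $(\eta,N)$. Then run one epoch with parameters $(2^{-i}\eta,2^iN)$ for each $i=1,\dots,\lfloor\log_2(K/(4N))\rfloor$. This uses at most $K$ samples, and for absolute constants $c,C>0$ the output $\hat z$ satisfies*

$$\big(\mathbb E\|\hat z\|^{1/4}\big)^4\le C\Big(e^{-c\eta\mu K}\|\hat z_0\|+\frac{\sigma_g}{\mu\sqrt K}\Big). \tag{10}$$

The proof is in Appendix C. A fractional moment is unavoidable, because under Assumption 2.1 even $\mathbb E\|z_1\|$ can be infinite.

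If $\mathbb E\|B_\xi-B\|^p\le\sigma_p^p$ for some $p\in(1,2]$, then $\omega(\eta)\le(2\eta)^{p-1}\sigma_p^p$. By part (i) and Markov's inequality, under interpolation Algorithm 1 reaches relative error $\varepsilon$ with probability $1-\varepsilon$ after

$$O_p\bigg(\Big(\frac L\mu+\Big(\frac{\sigma_p}{\mu}\Big)^{p/(p-1)}\Big)\log\frac1\varepsilon\bigg) \tag{11}$$

samples. The first term is the accelerated deterministic rate. Appendix A shows that no algorithm can improve the second.

## 4 CONCLUSIONS

The last iterate of constant-step SEG needs $3/2$ moments in a scalar game and two moments in a matrix game. Restarted averaging needs only the one moment that defines the game.

Two questions remain open. Theorem 3.3 concerns constant step sizes, while our lower bound for arbitrary schedules needs dimension of order $(2-p)^{-2}$. We do not know whether a tuned schedule lowers the critical exponent in a fixed dimension $d\ge2$. We also do not know the exact order of $\Lambda(\eta)$ for the law (7).

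---

# Supplementary Material

## A COMPARISON WITH EXISTING WORK

| Guarantee | Moments of $B_\xi$ | Source |
|---|---|---|
| Mean-square bounds | $4$ | Li et al. (2022) |
| Stable last iterate, $d\ge2$ | $2$, sharp | Theorems 3.2 and 3.3 |
| Stable last iterate, isotropic games | $2-\Theta(d^{-1/2})$ | Theorem 3.4 |
| Stable last iterate, $d=1$ | $3/2$, sharp | Theorem 3.1 |
| Convergence of restarted averaging | $1$ | Theorem 3.5 |

**Comparison with Li et al. (2022).** Theorem 3.5 has weaker hypotheses than their restarting theorems. When four moments exist, however, it does not subsume them. Their bounds hold in mean square and have better constants. Their variance parameter also takes the operator norm outside the expectation, so it can be smaller than $\sigma_2$.

**Optimality of (11).** The term $(L/\mu)\log(1/\varepsilon)$ matches the deterministic first-order lower bound of Ibrahim et al. (2020). The exponent $p/(p-1)$ is the usual one for heavy-tailed noise (see Sadiev et al., 2023), and a standard rare-event argument shows that it is needed.

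Suppose $\sigma_p\ge2\mu$, since otherwise the noise term is $O_p(1)$. Define $q\le1/2$ by $\sigma_p^p=2\mu^pq^{1-p}$. Let $b_\xi=\mu/q$ with probability $q$ and $b_\xi=0$ otherwise. Then $\mathbb Eb_\xi=\mu$ and $\mathbb E|b_\xi-\mu|^p\le\sigma_p^p$.

Start at the origin and consider the sampled games $b_\xi(x-x^*)y$, where $x^*=\pm1$ is unknown. With probability $(1-q)^K$ all $K$ sampled games vanish identically. For one of the two values of $x^*$, any method then has error at least $1$ with probability at least $(1-q)^K/2$. Failure probability $\varepsilon$ therefore requires $K\ge\frac1{2q}\log\frac1{2\varepsilon}$.

## B TECHNICAL ANALYSIS OF THE LAST ITERATE

We first record two elementary facts.

**Lemma B.1.** *For $0<p<2$ and $0\le\theta\le\pi/6$,*

$$\int_0^\infty\log(1-2u^2\sin\theta+u^4)\,\frac{du}{u^{1+p}}=\frac{2\pi\cos\big(\frac p2(\frac\pi2+\theta)\big)}{p\sin(\pi p/2)}.$$

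*The integral of the absolute value is bounded uniformly in $\theta$.*

*Proof.* The argument of the logarithm is at least $3/4$. The logarithm is $O(u^2)$ at zero and $O(\log u)$ at infinity, which gives the uniform bound. Substitute $v=u^2$ and take real parts in the classical formula

$$\int_0^\infty\log(1+\lambda v)\,v^{-1-s}\,dv=\frac{\pi\lambda^s}{s\sin\pi s}\qquad(0<s<1,\ |\arg\lambda|<\pi),$$

with $s=p/2$ and $\lambda=e^{i(\pi/2+\theta)}$. ∎

**Lemma B.2.** $\Lambda(\eta)\le\sup_{\|z\|=1}\mathbb E\log\|T_1z\|$.

*Proof.* For fixed $z\ne0$, the increments of $\log\|T_t\cdots T_1z\|$ have conditional means at most this supremum. By (5) their conditional second moments are uniformly bounded. Apply the martingale strong law with $z$ equal to each basis vector. ∎

When $B_t$ is symmetric, we identify $z$ with $\zeta=x+iy\in\mathbb C^d$. Then $A_t$ acts as $-iB_t$, and

$$T_t=\tau(\eta B_t),\qquad\tau(u)=1+iu-u^2,\qquad|\tau(u)|^2=\psi(u^2). \tag{12}$$

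### B.1 Analysis of Theorem 3.1

By (12), $\Lambda(\eta)=\frac12\mathbb E\log\psi(\eta^2B_\xi^2)$. Lemma B.1 with $\theta=\pi/6$ and Fubini's theorem give (6).

At $p=3/2$ the right side of (6) is zero. Since $\mathbb P(B_\xi\ne0)>0$, we have $\Lambda(\eta)\to\infty$ as $\eta\to\infty$. So $\Lambda$ must be negative somewhere.

For the Pareto law,

$$\Lambda(\eta)=\frac\alpha2\,\eta^\alpha\int_\eta^\infty\log\psi(u^2)\,\frac{du}{u^{1+\alpha}}.$$

The integrand is negative on $(0,1)$ and positive on $(1,\infty)$. Its integral over $(0,\infty)$ has the sign of $\cos(\pi\alpha/3)$. Both claims in (ii) follow. ∎

### B.2 Analysis of Theorem 3.2

Let $\|z\|=1$ and $U=\eta\|B_1\|$. By (4), $\log\|T_1z\|^2\le-\eta^2\|A_1z\|^2+U^4$. If $U>1$, then (5) also gives

$$\log\|T_1z\|^2\le4\log U\le2U^2\le-\eta^2\|A_1z\|^2+3U^2.$$

Lemma B.2 now yields

$$\frac{2\Lambda(\eta)}{\eta^2}\le-\lambda_{\min}\big(\mathbb E[A_\xi^\top A_\xi]\big)+3\,\mathbb E\big[\|B_\xi\|^2\wedge\eta^2\|B_\xi\|^4\big].$$

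The last term tends to zero by dominated convergence. Finally, $\mathbb E\|A_\xi z\|^2\ge\|\mathbb E[A_\xi]z\|^2\ge\mu^2$. ∎

### B.3 Analysis of Theorem 3.3

Here and in §B.5, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We take $\sigma_0\le1/4$ and work in $\mathbb C^2$.

By (12), a spike acts as $\operatorname{diag}(1,\tau(\eta b))$. A mixer acts as

$$\rho\,(I+\epsilon\gamma X),\qquad X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\rho=\frac{\tau(\eta\sigma)+1}{2},\quad\gamma=\frac{\tau(\eta\sigma)-1}{\tau(\eta\sigma)+1}. \tag{13}$$

**Step 1: All nonzero initializations grow at rate $\Lambda$.** We use the following theorem of Furstenberg and Kifer (1983). For i.i.d. invertible matrices with $\mathbb E\log^+\|T_1^{\pm1}\|<\infty$, there is a nonrandom proper subspace $\mathcal L$ that is almost surely invariant under $T_1$. Each vector outside $\mathcal L$ almost surely has exponential growth rate $\Lambda$, and each vector in $\mathcal L$ has a smaller rate.

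Multiplication by $i$ preserves growth rates, so $\mathcal L$ is a complex subspace. The only complex lines invariant under a spike are the coordinate axes, and a mixer preserves neither. Thus $\mathcal L=\{0\}$, and it remains to bound $\Lambda(\eta)$ from below.

**Step 2: Large step sizes.** If $\eta\ge2$, then $|\det T_t|^2\ge\psi(4)=13$ for a spike and $|\det T_t|^2\ge3/4$ for a mixer. Therefore

$$\Lambda(\eta)\ge\tfrac12\,\mathbb E\log|\det T_1|\ge\tfrac18\log\tfrac{39}4>0,$$

which proves (8) in this range. From now on $\eta<2$.

**Step 3: Cutting time at the expanding steps.** Call a step *large* if it is a spike with $\eta b\ge1$. Every other step is nonexpansive, by (5). Let $q$ be the probability of a large step, and define $\delta$ and $\beta$ by

$$q=\tfrac12(\eta\wedge1)^\alpha,\qquad\delta^2=\frac{\eta^2\sigma^2}{q}\le8\sigma^2,\qquad\beta=\frac\alpha2.$$

By choosing $\sigma_0$ small we can make $\delta$ as small as needed, *uniformly in $\eta$*.

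The steps split into mutually independent factors $\Pi^{(0)},D^{(1)},\Pi^{(1)},D^{(2)},\dots$, listed in time order. Each $D^{(n)}$ is a large step. Each *block* $\Pi^{(n)}$ is the product over a maximal, possibly empty, run of other steps.

A large step has the form $D=\operatorname{diag}(1,Z)$ with $|Z|^2=\psi(r_0P)$, where $P\sim\mathrm{Par}(\beta)$ and $r_0=\max(1,\eta^2)$. In particular $|Z|\ge1$. For a block $\Pi$, let $S$ be the sum of $-\log|\tau(\eta\|B_t\|)|$ over its steps. Then

$$e^{-S}\|w\|\le\|\Pi w\|\le\|w\|\qquad(w\in\mathbb C^2). \tag{14}$$

The next two lemmas are proved in §B.5. The first controls cancellation.

**Lemma B.3 (Large steps).** *Let $0<\beta<1$, $r_0\ge1$ and $P\sim\mathrm{Par}(\beta)$. For all $x\ge0$,*

$$\mathbb E\log\big|1-x^2\psi(r_0P)\big|\ge(1-\beta)\,(1\wedge x/3)^\beta.$$

**Lemma B.4 (Blocks).** *If $\delta$ is below a threshold depending only on $\alpha$, then:*

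*(a) $\mathbb Ee^{cS}\le2$.*

*(b) The matrix $\Pi^-$ obtained by negating the off-diagonal entries of $\Pi$ has the same law as $\Pi$.*

*(c) $\mathbb E[1-|\Pi_{11}|]\le\delta^2/2$.*

*(d) $\mathbb P\big(|(\Pi w)_k|\ge c\delta\|w\|\big)\ge c$ for every $w\in\mathbb C^2$ and $k\in\{1,2\}$.*

**Step 4: A drift inequality.** Define $V(\zeta)=\log\max(|\zeta_1|,\delta^2|\zeta_2|)$. Fix $\zeta\ne0$ and put $\zeta'=\Pi D\zeta$. We claim that

$$\mathbb EV(\zeta')-V(\zeta)\ge c\Big(\frac{\delta|\zeta_2|}{\|\zeta\|}\Big)^\beta-C\delta^2\log\frac1\delta. \tag{15}$$

Since $\|D\zeta\|\ge\|\zeta\|$, (14) gives the pointwise bounds

$$V(\zeta)\le\log\|\zeta\|,\qquad V(\zeta')\ge\log\big(\delta^2\|\zeta\|/\sqrt2\big)-S. \tag{16}$$

*Case 1: $|\zeta_1|<\delta^2|\zeta_2|$.* Here $V(\zeta)\le\log(\delta^2\|\zeta\|)$, so the increment of $V$ is always at least $-S-1$. By Lemma B.4(d) with $w=D\zeta$ and $k=1$, it is at least $\log(c/\delta)$ with probability at least $c$. Since $\mathbb ES\le C$, its expectation is at least $c\log(c/\delta)-C$. This exceeds $1$ for small $\delta$, which gives (15).

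*Case 2: $|\zeta_1|\ge\delta^2|\zeta_2|$.* Here $V(\zeta)=\log|\zeta_1|$. Let $\mathcal E=\{|\Pi_{11}|<1/2\}$. Since $|\Pi_{11}|\le1$, Lemma B.4(c) gives $\mathbb P(\mathcal E)\le\delta^2$.

For $a>0$, Lemma B.4(a) gives $\mathbb E[S;\mathcal E]\le a\delta^2+Ce^{-ca}$. Take $a$ to be a large multiple of $\log(1/\delta)$. By (16), the event $\mathcal E$ then contributes at least $-C\delta^2\log(1/\delta)$ to the left side of (15).

Outside $\mathcal E$, put $W=\Pi_{12}\zeta_2/(\Pi_{11}\zeta_1)$, so that $\zeta_1'=\Pi_{11}\zeta_1(1+ZW)$. Replacing $\Pi$ by $\Pi^-$ preserves $\mathcal E$ and negates $W$. Hence

$$\begin{aligned}\frac{V(\Pi D\zeta)+V(\Pi^-D\zeta)}2-V(\zeta)&\ge\log|\Pi_{11}|+\tfrac12\log|1-Z^2W^2|\\&\ge-2(1-|\Pi_{11}|)+\tfrac12\log\big|1-|Z|^2|W|^2\big|.\end{aligned}$$

Take the expectation first over $Z$, using Lemma B.3, and then over $\Pi$, using Lemma B.4(b) and (c). The contribution of $\mathcal E^c$ is at least

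$$-\delta^2+\tfrac{1-\beta}2\,\mathbb E\big[(1\wedge|W|/3)^\beta;\ \mathcal E^c\big].$$

Now $|W|\ge|\Pi_{12}||\zeta_2|/\|\zeta\|$. By Lemma B.4(d), the event $\{|\Pi_{12}|\ge c\delta\}\cap\mathcal E^c$ has probability at least $c-\delta^2\ge c/2$. This proves (15).

**Step 5: Conclusion.** Let $\zeta^{(0)}=\Pi^{(0)}e_1$ and $\zeta^{(n)}=\Pi^{(n)}D^{(n)}\zeta^{(n-1)}$. Each $\zeta^{(n)}$ is a block applied to an independent vector. By (14) and Lemma B.4(d) with $k=2$, we have $|\zeta_2^{(n)}|\ge c\delta\|\zeta^{(n)}\|$ with probability at least $c$. Thus (15) gives

$$\mathbb EV(\zeta^{(n+1)})-\mathbb EV(\zeta^{(n)})\ge c\delta^{\alpha}-C\delta^2\log\frac1\delta\ge\frac c2\,\delta^\alpha$$

for small $\delta$. The last inequality uses $\alpha<2$.

The matrices $\Pi^{(n)}D^{(n)}$ are i.i.d., and each spans $1/q$ steps on average. By the strong law, their Lyapunov exponent is $\Lambda(\eta)/q$. Since $V(\zeta)\le\log\|\zeta\|$, the Furstenberg–Kesten theorem gives

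$$\Lambda(\eta)\ge c\,q\,\delta^\alpha=c\,(\eta\sigma)^\alpha q^{1-\alpha/2}\ge c\,\sigma^\alpha(\eta\wedge1)^{2\alpha-\alpha^2/2}.$$

This is (8). ∎

### B.4 Analysis of Theorem 3.4

A coordinate $v_1$ of a uniform unit vector satisfies $\mathbb Ev_1^2=1/d$ and $\mathbb Ev_1^4\le3/d^2$. For $d\ge4$ it also satisfies $\mathbb E[v_1^2/(1-v_1^2)]=1/(d-3)$. By convexity, any fixed convex combination $w$ of variables distributed as $v_1^2$ obeys

$$\mathbb Ew=\frac1d,\qquad\mathbb Ew^2\le\frac3{d^2},\qquad\mathbb E\frac w{1-w}\le\frac1{d-3}\quad(d\ge4). \tag{17}$$

The Hölder and Paley–Zygmund inequalities then give

$$\mathbb E\sqrt w\ge\frac1{\sqrt{3d}},\qquad\mathbb P\Big(w\ge\frac1{2d}\Big)\ge\frac1{12}. \tag{18}$$

*Proof of (i).* For a unit vector $z$,

$$\|T_1z\|^2=\operatorname{tr}\big[\psi(\eta^2B_1^2)(xx^\top+yy^\top)\big].$$

By isotropy we may replace $xx^\top+yy^\top$ by $\operatorname{diag}(r,1-r,0,\dots,0)$ for some $r\in[0,1]$. The expected logarithm is concave in $r$ and symmetric about $1/2$, so it is largest at $r=1/2$.

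In law, $B_1=Q\operatorname{diag}(s)Q^\top$, where $Q$ is Haar distributed and independent of $s$, and $|s_1|=\|B_1\|$. Put $w_j=(Q_{1j}^2+Q_{2j}^2)/2$ and $m_k=\sum_jw_js_j^k$. Lemma B.2 gives

$$2\Lambda(\eta)\le F(\eta):=\mathbb E\log(1-\eta^2m_2+\eta^4m_4).$$

The event $B_1=0$ contributes nothing. Off this event, define $\theta\in[0,\pi/6]$ by $2\sin\theta=m_2/\sqrt{m_4}$. By Lemma B.1,

$$\int_0^\infty F(\eta)\frac{d\eta}{\eta^{1+p}}=\frac{2\pi}{p\sin(\pi p/2)}\;\mathbb E\Big[m_4^{p/4}\sin\Big(\frac{(2-p)\pi}4-\frac{p\theta}2\Big)\Big].$$

Since $p\ge1$ and $m_4\le s_1^2m_2$, the sine is at most

$$\frac{(2-p)\pi}4-\sin\frac{p\theta}2\le\frac{(2-p)\pi}4-\frac{\sin\theta}2\le\frac14\Big((2-p)\pi-\frac{\sqrt{m_4}}{s_1^2}\Big).$$

Conditionally on $s$, the increasing functions $m_4^{p/4}$ and $\sqrt{m_4}$ of $m_4$ have nonnegative covariance. Also $\sqrt{m_4}\ge s_1^2\sqrt{w_1}$. By (18), the expectation above is at most

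$$\frac14\Big((2-p)\pi-\frac1{\sqrt{3d}}\Big)\,\mathbb Em_4^{p/4}.$$

This is negative because $\pi\sqrt3<6$. So $F(\eta)<0$ for some $\eta$. ∎

*Proof of (ii).* We show that $\|z_t\|^{-2}$ is a supermartingale. The claim then follows from the maximal inequality for nonnegative supermartingales.

Condition on the past and on $(a_t,h_t)$. Put $\beta=\alpha/2$, $u=h_tb^2$ and

$$w=\frac{\langle v,x_{t-1}\rangle^2+\langle v,y_{t-1}\rangle^2}{\|z_{t-1}\|^2}.$$

Then $w$ satisfies (17) and (18), it is independent of $u$, and

$$\frac{\|z_t\|^2}{\|z_{t-1}\|^2}=1+w\big((1-u)^2+a_t^2b^2-1\big)\ge1+w(u^2-2u)=:\frac1Y.$$

It suffices to show $\mathbb EY\le1$. If $h_t\le0$ or $h_t\ge2$, then $Y\le1$. Let $0<h_t<2$.

On $\{u<2\}$ we have $Y-1\le2uw/(1-w)$. Since $u/h_t\sim\mathrm{Par}(\beta)$,

$$\mathbb E[u;u<2]\le\frac{\beta2^{1-\beta}}{1-\beta}\,h_t^\beta\le\frac{2h_t^\beta}{2-\alpha}.$$

On $\{u\ge2\}$ we have $Y\le1$. Moreover $Y\le1/2$ when $u\ge2\sqrt d$ and $w\ge1/(2d)$. This event has probability at least $h_t^\beta/(24\sqrt d)$. Hence

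$$\mathbb EY-1\le h_t^\beta\Big(\frac4{(2-\alpha)(d-3)}-\frac1{48\sqrt d}\Big)\le0,$$

because the hypothesis gives $(2-\alpha)\sqrt d\ge200$ and $d>200^2$. ∎

### B.5 Auxiliary Proofs

#### B.5.1 Proof of Lemma B.3

The case $x=0$ is trivial, so let $x>0$. For $r\ge1$ define

$$H(r)=r\int_r^\infty\log|1-x^2\psi(v)|\,\frac{dv}{v^2}.$$

This is the expectation in the lemma when $r_0P$ is replaced by $r$ times a $\mathrm{Par}(1)$ variable.

We first show $H(1)\ge0$. At $x=1$,

$$H(1)=\int_1^\infty\log\big(v(v-1)\big)\frac{dv}{v^2}=1,$$

and the integrand increases with $x$ for $x\ge1$.

For $x<1$, write $x^{-2}=1+m$ with $m=s(s+1)$ and $s>0$. Then $\psi(v)-x^{-2}=(v-s-1)(v+s)$. For real $a\notin\{0,1\}$,

$$\int_1^\infty\log|v-a|\,\frac{dv}{v^2}=\Big(1-\frac1a\Big)\log|1-a|,$$

as one checks with the continuous antiderivative $(\frac1a-\frac1v)\log|v-a|-\frac1a\log v$. Therefore

$$H(1)=\frac s{s+1}\log s+\frac{s+1}s\log(s+1)-\log(1+m).$$

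Multiplying by $m$ and rearranging gives

$$mH(1)=\Big[\log(1+s)-s^2\log\Big(1+\frac1m\Big)\Big]+s\Big[\log\Big(1+\frac1s\Big)-\log\Big(1+\frac1m\Big)\Big].$$

The first bracket is nonnegative because $s^2/m=s/(1+s)\le\log(1+s)$. The second is nonnegative because $m\ge s$. So $H(1)\ge0$.

Since $\psi$ increases on $[1,\infty)$, the integrand defining $H$ is nonpositive on an initial, possibly empty, interval and positive afterwards. It follows that $H(r)\ge0$ for all $r\ge1$. If $r\ge3/x$, then $\psi(v)\ge3v^2/4$ gives $x^2\psi(v)\ge27/4$ for $v\ge r$, so $H(r)\ge1$.

Finally, let $R$ equal $1$ with probability $\beta$ and have law $\mathrm{Par}(\beta)$ otherwise. The product of $R$ with an independent $\mathrm{Par}(1)$ variable has law $\mathrm{Par}(\beta)$. Indeed, its moment of order $-t$ is

$$\Big(\beta+\frac{(1-\beta)\beta}{\beta+t}\Big)\frac1{1+t}=\frac\beta{\beta+t}\qquad(t\ge0).$$

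The expectation in the lemma thus equals $\mathbb EH(r_0R)$, which is at least $\mathbb P(R\ge3/x)\ge(1-\beta)(1\wedge x/3)^\beta$. ∎

#### B.5.2 Proof of Lemma B.4

(a) A step that is not large contributes some $s_t\in[0,1]$ to $S$, with $s_t\le\eta^2\|B_t\|^2$. Therefore

$$\mathbb E[s_t;\text{ not large}]\le\frac{\eta^2\sigma^2}2+\frac{\alpha q}{2-\alpha}\le Cq.$$

For small $c$ this gives $\mathbb E[e^{cs_t}-1;\text{ not large}]\le q/2$. Summing over the geometric block length,

$$\mathbb Ee^{cS}=\frac q{q-\mathbb E[e^{cs_t}-1;\text{ not large}]}\le2.$$

For the remaining parts we expand a block in its mixer signs. Since $\eta\sigma\le1/2$, direct computation in (13) gives

$$\max\big(1-\eta^2\sigma^2,\,|\tau(\eta\sigma)|\big)\le|\rho|\le1,\qquad\frac{\eta^2\sigma^2}4\le|\gamma|^2\le\frac{\eta^2\sigma^2}2.$$

Let $M$ be the number of mixers in the block. Then $\mathbb P(M\ge n)=(1+2q)^{-n}$ and $\mathbb EM=1/(2q)$. Write $\mathbb E'$ for expectation over the signs $\epsilon_1,\dots,\epsilon_M$ with the rest of the block fixed. Expanding (13),

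$$\Pi=\sum_{J\subseteq\{1,\dots,M\}}\gamma^{|J|}\Big(\prod_{j\in J}\epsilon_j\Big)C_J. \tag{19}$$

The matrix $C_J$ does not depend on the signs. It is diagonal for even $|J|$ and antidiagonal for odd $|J|$. Each nonzero entry is $\rho^M$ times the product of some of the block's spike multipliers, so its modulus lies in $[e^{-S},1]$. Also $(C_\emptyset)_{11}=\rho^M$.

(b) Negating all signs in (19) turns $\Pi$ into $\Pi^-$.

(c) We have $\mathbb E'|\Pi_{11}|\ge|\mathbb E'\Pi_{11}|=|\rho|^M\ge1-M\eta^2\sigma^2$. Take expectations.

(d) Put $G=|\gamma|^2M$, so that $\mathbb EG\le\delta^2/4$. Also

$$\mathbb P(G\ge\delta^2/8)\ge\mathbb P\big(M\ge1/(2q)\big)\ge1/(2e).$$

By Markov's inequality and (a), there is a constant $C_1$ such that, for small $\delta$, the event

$$\{\delta^2/8\le G\le\delta,\ S\le C_1\}$$

has probability at least $1/8$. This event does not involve the signs. Fix a configuration in it.

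In a diagonal entry of (19), the term $J=\emptyset$ has modulus at least $e^{-C_1}$. By orthogonality, the sum of the other terms has second moment at most $\cosh G-1\le G^2$.

In an off-diagonal entry, the terms with $|J|=1$ form a Rademacher sum $\ell$ with $\mathbb E'|\ell|^2\ge Ge^{-2C_1}$ and $\mathbb E'|\ell|^4\le3(\mathbb E'|\ell|^2)^2$. By Paley–Zygmund, $|\ell|^2\ge Ge^{-2C_1}/2$ with probability at least $1/12$. The sum of the other terms has second moment at most $\sinh G-G\le G^3$.

In either case, Chebyshev's inequality shows that the remainder exceeds half of the lower bound on the modulus of the main term with probability at most $8\delta^2e^{2C_1}$. For small $\delta$ we conclude that

$$\mathbb P(|\Pi_{kl}|\ge c\delta)\ge c\qquad\text{for all }k,l\in\{1,2\}.$$

Given $w$, choose $l$ with $|w_l|\ge\|w\|/\sqrt2$. At least one of $|(\Pi w)_k|$ and $|(\Pi^-w)_k|$ is at least $|\Pi_{kl}w_l|$. Part (b) completes the proof. ∎

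## C TECHNICAL ANALYSIS OF RESTARTED AVERAGING

### C.1 Analysis of Theorem 3.5

An epoch lasts only $O(1/(\eta\mu))$ steps. Over that time a first moment already makes expanding steps unlikely, and averaging the rotation supplies the contraction. The next lemma makes this precise. In this appendix $C$ is an absolute constant.

**Lemma C.1 (One epoch).** *Let $\eta$ be admissible and $C_0\le N\eta\mu\le2C_0$. Then $\bar z=(z_1+\dots+z_N)/N$ satisfies*

$$\mathbb E\|\bar z\|^{1/4}\le\frac12\|z_0\|^{1/4}+C\Big(\frac{\sigma_g}{\mu\sqrt N}\Big)^{1/4}.$$

*Proof of Theorem 3.5.* Every pair $(2^{-i}\eta,2^iN)$ with $i\ge0$ satisfies the hypotheses of Lemma C.1. The moment bound in (i) follows by iterating the lemma. Markov's inequality and the Borel–Cantelli lemma then give almost sure linear convergence.

For (ii), each of the two phases uses at most $K/2$ samples. Put $J=\lfloor K/(2N)\rfloor$ and $\nu_i=(\sigma_g/(\mu\sqrt{2^iN}))^{1/4}$, and let $C$ be the constant of the lemma. After the first phase the moment of order $1/4$ is at most $2^{-J}\|\hat z_0\|^{1/4}+2C\nu_0$.

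We have $\nu_{i-1}=2^{1/8}\nu_i$ and $\frac32\cdot2^{1/8}+1\le3$. By induction, after the $i$-th epoch of the second phase the moment is at most $2^{-J}\|\hat z_0\|^{1/4}+3C\nu_i$. The last epoch has length at least $K/8$, and $J\ge K/(4N)\ge\eta\mu K/(8C_0)$. This gives (10). ∎

### C.2 Proof of Lemma C.1

Put $A=\mathbb EA_\xi$, $\Delta_t=A_t-A$, $\omega=\omega(\eta)$ and $\chi=N\eta\omega\le1/10$. Define

$$m_t=\max(1,2\eta\|\Delta_t\|),\qquad\Gamma=m_1\cdots m_N.$$

Since $\eta\|A\|\le1/2$, we have $\eta\|A_t\|\le m_t$, and (5) gives $\|T_t\|\le m_t^2$. By definition,

$$\omega=\mathbb E\big[\|\Delta_t\|;\,m_t>1\big]+2\eta\,\mathbb E\big[\|\Delta_t\|^2;\,m_t=1\big]. \tag{20}$$

Thus $\mathbb E[m_t;m_t>1]\le2\eta\omega$. By independence and a union bound,

$$\mathbb E\Gamma\le e^{2\chi},\qquad\mathbb E[\Gamma;\Gamma>1]\le2\chi e^{2\chi}\le\tfrac14. \tag{21}$$

Write $z_t=u_t+n_t$, where $u_t=T_t\cdots T_1z_0$ and $n_t$ solves (3) from $n_0=0$. Bars denote averages over $t=1,\dots,N$. Since $\|\cdot\|^{1/4}$ is subadditive, we can treat the two parts separately.

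**The initialization.** Let $\tilde\Delta_t=\Delta_t\mathbf 1\{m_t=1\}$. Define $\tilde T_t$ and $\tilde u_t$ by using $A+\tilde\Delta_t$ in place of $A_t$. Then $\|\tilde u_t\|\le\|z_0\|$, and $\tilde u_t=u_t$ for $t\le N$ on $\{\Gamma=1\}$.

Put $T=I-\eta A+\eta^2A^2$ and

$$R_t=\tilde T_t-T=-\eta\tilde\Delta_t+\eta^2\big(A\tilde\Delta_t+\tilde\Delta_tA+\tilde\Delta_t^2\big).$$

We have $\mathbb E\tilde\Delta_t=-\mathbb E[\Delta_t;m_t>1]$ and $\|R_t\|\le\frac52\eta\|\tilde\Delta_t\|$. So (20) gives

$$\|\mathbb ER_t\|\le2\eta\omega,\qquad\mathbb E\|R_t\|^2\le4\eta\omega.$$

Using one extra sample for the analysis only, telescoping yields

$$(I-T)\sum_{t=1}^N\tilde u_t=\tilde u_1-\tilde u_{N+1}+\sum_{t=1}^NR_{t+1}\tilde u_t.$$

The matrix $I-T=\eta A(I-\eta A)$ has smallest singular value at least $\eta\mu$. Splitting the last sum into its conditional means and a martingale, we obtain

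$$N\eta\mu\;\mathbb E\Big\|\frac1N\sum_{t=1}^N\tilde u_t\Big\|\le(2+2\chi+2\sqrt\chi)\|z_0\|\le3\|z_0\|.$$

On $\{\Gamma>1\}$ we use $\|\bar u\|\le\Gamma^2\|z_0\|$. With (21) and $C_0=768$,

$$\mathbb E\|\bar u\|^{1/4}\le\Big((3/C_0)^{1/4}+\tfrac14\Big)\|z_0\|^{1/4}=\tfrac12\|z_0\|^{1/4}.$$

**The additive noise.** Let $\lambda_t=(m_1\cdots m_t)^{-2}\le1$ and $v_t=\lambda_tn_t$. Then

$$v_t=\frac{T_t}{m_t^2}\,v_{t-1}-\eta\lambda_{t-1}\frac{I-\eta A_t}{m_t^2}\,g_t.$$

The two matrix fractions have norms at most $1$ and $2$. Moreover $T_t^\top(I-\eta A_t)=I-\eta^3A_t^3$. With $Q_t=(I-\eta^3A_t^3)/m_t^4$, it follows that

$$\mathbb E\|v_t\|^2\le\mathbb E\|v_{t-1}\|^2+2\eta\,\|\mathbb E[Q_tg_t]\|\;\mathbb E\|v_{t-1}\|+4\eta^2\sigma_g^2.$$

Put $Q=I-\eta^3A^3$. If $m_t=1$, then $\|Q_t-Q\|\le3\eta\|\Delta_t\|$. Otherwise $\|Q_t-Q\|\le4$. By (20), $\mathbb E\|Q_t-Q\|^2\le32\eta\omega\le4/N$. Since $\mathbb Eg_t=0$, the Cauchy–Schwarz inequality gives

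$$\|\mathbb E[Q_tg_t]\|=\|\mathbb E[(Q_t-Q)g_t]\|\le2\sigma_g/\sqrt N.$$

This step needs no independence between $A_t$ and $g_t$. Consequently,

$$\mathbb E\|v_t\|^2\le\Big(1+\frac1N\Big)\mathbb E\|v_{t-1}\|^2+8\eta^2\sigma_g^2,$$

so $\mathbb E\|v_t\|^2\le25N\eta^2\sigma_g^2$ for $t\le N$.

Finally, $\|\bar n\|\le\Gamma^2N^{-1}\sum_{t=1}^N\|v_t\|$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\|\bar n\|^{1/4}\le(\mathbb E\Gamma)^{1/2}\big(5\sqrt N\eta\sigma_g\big)^{1/4}\le C\Big(\frac{\sigma_g}{\mu\sqrt N}\Big)^{1/4},$$

where the last step uses (21) and $N\eta\mu\le2C_0$. ∎
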